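# Locality of the Krylov Overlap Matrix: Rigid Spectra versus Poisson Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov basis of $D$ equally weighted, unfolded levels is related to that of the uniform lattice by an orthogonal overlap matrix $M$, which looks banded in numerics at $D=1000$. We ask whether the band survives at large $D$, and show that the answer depends on the level statistics. Suppose every level lies within $\Lambda\ge1$ of its lattice site and no gap is smaller than a fixed power of $1/D$. Then all but a vanishing fraction of the weight $M_{ij}^2$ lies within $(\Lambda\log D)^{21}$ of the diagonal. For the GOE, GUE and GSE, unfolded by their mean counting functions, this gives a polylogarithmic bandwidth in probability. For independent levels, in contrast, a positive fraction of the mean weight lies at distance of order $\sqrt{D\log D}$, and this scale is sharp. Even for the GUE the tail is heavy: the mean-square distance from the diagonal is of order $D$. All three results start from an exact sum rule relating $M$ to the Coulomb energy of the levels.

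## I. Introduction and summary

Spread complexity follows a state along the basis generated by the Lanczos algorithm [1]. For the infinite-temperature thermofield double, this basis consists of the polynomials orthonormal with respect to equal weights on the energy levels. These are explicit for a uniform lattice, which makes the lattice a natural reference for unfolded spectra [2,3].

Basu, Das and Madlala [2] compare the two polynomial families through an orthogonal matrix $M$. It relates the two Krylov kernels exactly, by $\mathcal K_{\rm unfold}=M\mathcal K_{\rm uni}M^{\mathsf T}$. At $D=1000$ they find that $M$ is concentrated near its diagonal, with a weak and slowly decaying tail for the GUE and a broader band for Poisson levels. They present this locality as evidence for their kernel-universality hypothesis.

We ask how far $M$ reaches as $D\to\infty$, and what in the spectrum sets that range. The question involves polynomials of degree comparable to $D$, which resolve individual levels. For such degrees, potential theory gives the limiting distribution of zeros [4]. Pointwise asymptotics are known for nodes placed regularly according to an analytic density [5]. Perturbation theory for random discrete measures reaches degrees up to a fractional power of $D$ [6], and the statistics of Lanczos coefficients were studied in [7]. None of these results determines the range of $M$.

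We measure the range by the weight outside a band and by the mean-square width,

$$\Omega(R)=\frac1D\sum_{|i-j|>R}M_{ij}^2,\qquad \sigma^2=\frac1D\sum_{i,j}(i-j)^2M_{ij}^2 .\tag{1}$$

Random spectra are always unfolded with the ensemble-mean counting function. Our results, for large $D$, are the following.

- **Locality.** For the GOE, GUE and GSE, $\Omega\big((\log D)^{43}\big)\to0$ in probability. This follows from a deterministic theorem for rigid spectra with polynomially bounded inverse gaps. The exponent is not optimized.
- **A heavy tail.** For the GUE, $cD\le\langle\sigma^2\rangle\le CD$.
- **Loss of locality.** For independent levels, $\langle\Omega(c\sqrt{D\log D})\rangle\ge c$, while $\langle\sigma^2\rangle\le D\log D+CD$.

The first statement lies beyond ordinary perturbation theory. The entries of $M$ are overlaps between eigenvectors of two Lanczos matrices. For the GUE these matrices differ, in root mean square, by about $\sqrt D$ level spacings per entry. We show that rigidity removes the slowly varying part of this difference, and that the remaining part scatters weakly. For Poisson levels the slow part survives and broadens the band.

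Section II derives the sum rule. Section III proves the locality theorem, and Section IV shows that large gaps force a tail. Section V treats Poisson statistics, and Section VI the Gaussian ensembles. We close in Section VII. Three appendices contain the technical estimates.

## II. The overlap matrix and its sum rule

Let $\varepsilon_0<\dots<\varepsilon_{D-1}$ lie in $[-\frac12,D-\frac12]$. Let $p_n$ be the orthonormal polynomials for the weights $1/D$, with positive leading coefficients. The Lanczos matrix $J$ is tridiagonal, with $J_{nn}=a_n$ and $J_{n-1,n}=b_n>0$. Its normalized eigenvectors are $v_i(n)=p_n(\varepsilon_i)/\sqrt D$.

A superscript $0$ refers to the lattice $\varepsilon_j=j$, for which [2]

$$a_n^0=\frac{D-1}2,\qquad b_n^0=\frac n2\sqrt{\frac{D^2-n^2}{4n^2-1}} .\tag{2}$$

The overlap matrix is $M_{ij}=\sum_n v_i(n)v_j^0(n)$. Consequently

$$\operatorname{Tr}f(J)h(J^0)=\sum_{i,j}M_{ij}^2\,f(\varepsilon_i)h(j).\tag{3}$$

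In particular $\|J-J^0\|_2^2=\sum M_{ij}^2(\varepsilon_i-j)^2$, where $\|\cdot\|_2$ is the Frobenius norm. Throughout, $c$ and $C$ denote positive constants independent of $D$.

Define

$$V(x)=\log\Gamma(x+1)+\log\Gamma(D-x),$$

$$d(x,y)=V(x)-V(y)-V'(y)(x-y),\qquad g(u)=u-1-\log u .$$

The potential $V$ holds the lattice in exact electrostatic equilibrium, since $V'(i)=\sum_{j\ne i}1/(i-j)$. The Coulomb energy of a spectrum above that of the lattice is therefore

$$\begin{aligned}\mathcal E&=\sum_i[V(\varepsilon_i)-V(i)]-\sum_{i<j}\log\frac{\varepsilon_j-\varepsilon_i}{j-i}\\&=\sum_i d(\varepsilon_i,i)+\sum_{i<j}g\Big(\frac{\varepsilon_j-\varepsilon_i}{j-i}\Big).\end{aligned}\tag{4}$$

All terms in the second line are nonnegative. The pair terms depend only on the $k$th-neighbour spacings.

**Theorem 1 (sum rule).** *Let $J$ be any real symmetric tridiagonal matrix with $b_n>0$ and spectrum in $(-1,D)$. Define $M$ from its normalized eigenvectors, and put $w_i=v_i(0)^2$. Then*

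$$\sum_{i,j}M_{ij}^2\,d(\varepsilon_i,j)+\sum_{n=1}^{D-1}(D-n)\,g\Big(\frac{b_n}{b_n^0}\Big)=\mathcal E+\frac12\sum_i g(Dw_i).\tag{5}$$

*Proof.* Evaluate the determinant of the vectors $e_0,Je_0,\dots,J^{D-1}e_0$ in the site basis and in the eigenbasis. This gives the known identity [8]

$$\prod_n b_n^{D-n}=\prod_i w_i^{1/2}\prod_{i<j}(\varepsilon_j-\varepsilon_i).$$

Hence

$$\operatorname{Tr}V(J)-\sum_n(D-n)\log b_n=\sum_iV(\varepsilon_i)-\sum_{i<j}\log(\varepsilon_j-\varepsilon_i)-\frac12\sum_i\log w_i .$$

Subject to $\sum w_i=1$, the right side is stationary at $\varepsilon_i=i$, $w_i=1/D$. The spectral data depend smoothly on $J$, so the left side is stationary at $J^0$. Subtract from each side its value at this point and its vanishing linear Taylor term. By (3) and (4), the result is (5). ∎

This is a finite-dimensional relative of the Killip–Simon sum rule. The link between such rules and log-gases is due to Gamboa, Nagel and Rouault [9]. Convexity in the tridiagonal variables was exploited by Krishnapur, Rider and Virág [10].

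For the thermofield double, the last term of (5) vanishes. Moreover,

$$V''(x)=\sum_{k\ge1}\Big[\frac1{(x+k)^2}+\frac1{(D-1-x+k)^2}\Big]\ge\frac4{D+1}.\tag{6}$$

The Hoffman–Wielandt inequality gives $\sum(\varepsilon_i-i)^2\le\|J-J^0\|_2^2$. Combining these facts with the triangle inequality,

$$\|J-J^0\|_2^2\le\frac{D+1}2\,\mathcal E,\qquad \sigma^2\le2\Big(1+\frac1D\Big)\mathcal E .\tag{7}$$

We will often use the rescaled matrix $\tilde J=(2J-D+1)/D$, whose norm is at most one. The eigenvalues of $\tilde J^0$ are $x_j=(2j-D+1)/D$. We write $\delta=\tilde J-\tilde J^0$ and $\delta_n=(\tilde a_n,\ \tilde b_{n+1}-\tilde b^0_{n+1})$. Then (7) gives $\|\delta\|_2^2\le C\mathcal E/D$.

## III. Locality for rigid spectra

Even when $\mathcal E=O(D)$, Eq. (7) confines $M$ only to a band of width $\sqrt D$. Rigidity gives much more.

**Theorem 2 (locality).** *Fix $A>0$. There is a sequence $\eta_D\to0$, depending only on $A$, with the following property. Suppose that $\Lambda\ge1$ and that, for all $i$,*

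$$|\varepsilon_i-i|\le\Lambda,\qquad \varepsilon_{i+1}-\varepsilon_i\ge D^{-A}.\tag{8}$$

*Then $\Omega(L^{21})\le\eta_D$, where $L=\Lambda\log D$.*

We may assume $L^{21}\le D$, since otherwise $\Omega(L^{21})=0$. The plan is to turn most eigenvectors of $J^0$ into accurate approximate eigenvectors of $J$, one stretch of the Krylov chain at a time.

### Good blocks

We first bound the terms of (4). Since $|V'|\le C\log D$, each $d(\varepsilon_i,i)$ is at most $CL$. A pair with $k=j-i\ge4\Lambda$ contributes at most $4\Lambda^2/k^2$, because $g(1+t)\le t^2$ for $|t|\le\frac12$. A pair with $k<4\Lambda$ contributes at most $1+2\Lambda/k+A\log D$. Therefore

$$\mathcal E\le CDL,\qquad \|\delta\|_2^2\le CL .\tag{9}$$

Fix a small $\kappa>0$. In this section and in Appendix A, constants may depend on $\kappa$ and $A$.

Let $\ell$ be the power of two in $(\frac12DL^{-20},DL^{-20}]$. Cover the sites in $[\kappa D,(1-\kappa)D]$, apart from fewer than $\ell$ of them, by disjoint blocks $B=[n_0,n_0+\ell)$. Call a block *good* if

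$$\sum_{n\in B}|\delta_n|^2\le L^{-18}.\tag{10}$$

By (9), the other blocks contain at most $CD/L$ sites in total.

Put $r_n=2\tilde b^0_{n+1}$ and $r_B=r_{n_0}$. Near $B$, the lattice chain carries waves with energies in $(-r_B,r_B)$. The equation $\tilde Ju=xu$ propagates the vector $(u_n,\tilde b_nu_{n-1})$ by

$$T_n(x)=\frac1{\tilde b_{n+1}}\begin{pmatrix}x-\tilde a_n&-1\\ \tilde b_{n+1}^2&0\end{pmatrix},\qquad \mathcal T_n=T_{n-1}\cdots T_{n_0}.$$

**Lemma 1.** *Assume (8), and let $|x|\le(1-\kappa)r_B$.*

*(a) The matrices $\mathcal T_n^0(x)$ and their inverses are bounded by $C$ for $0\le n-n_0\le cD$.*

*(b) If $B$ is good, there is an exceptional set of $x$, of measure at most $CL^{-8}$, outside which*

$$\|\mathcal T_n(x)-\mathcal T_n^0(x')\|\le C/L\qquad\text{for all } n\in B,\ |x'-x|\le1/D .$$

The proof is in Appendix A.

### Proof of Theorem 2

Call a pair $(j,B)$ *propagating* if $|x_j|\le(1-2\kappa)r_B$. For such a pair, Lemma 1(a) and the normalization of $v_j^0$ give

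$$|v_j^0(n)|\le C/\sqrt D\qquad(n_0-1\le n<n_0+\ell).\tag{11}$$

The other pairs carry little weight. Indeed, if $n/D\to s\in(0,1)$, then by (2) the moments of $\sum_jv_j^0(n)^2\delta_{x_j}$ converge to those of the arcsine law on $[-\sqrt{1-s^2},\sqrt{1-s^2}]$. Thus, uniformly in $n\in B$ and in $B$, the non-propagating $j$ contribute at most $2\sqrt\kappa+o(1)$ to $\sum_jv_j^0(n)^2=1$.

Next shift all energies $x_j$ by a common $\eta\in[-1/D,1/D]$. On average over $\eta$, each good block has at most $CDL^{-8}$ propagating $j$ for which $x_j+\eta$ is exceptional. By (11), we can choose $\eta$ so that all such pairs together carry weight

$$\sum_{(j,B)}\sum_{n\in B}v_j^0(n)^2\le CDL^{-8}.$$

Call the remaining propagating pairs with $B$ good *regular*.

For a regular pair, let $u_j^B(n)$, $n\in B$, be the first component of

$$\mathcal T_n(x_j+\eta)\,\big(v_j^0(n_0),\ \tilde b^0_{n_0}v_j^0(n_0-1)\big)^{\mathsf T}.$$

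It solves $\tilde Ju=(x_j+\eta)u$ in the interior of $B$. By Lemma 1(b) and (11), it differs from $v_j^0(n)$ by at most $C/(L\sqrt D)$.

Choose a cutoff $0\le\chi_B\le1$ supported in $B$, with increments at most $C/\ell$. Let it vanish on the two outermost sites at each end, and equal one except on $\kappa\ell$ sites at each end. Set

$$u_j=\sum_{B:\,(j,B)\ \text{regular}}\chi_Bu_j^B .$$

Adding the weights of the discarded sites and pairs, we obtain

$$\frac1D\sum_j\|u_j-v_j^0\|^2\le 2\sqrt\kappa+4\kappa+o(1).\tag{12}$$

Every entry of $(\tilde J-x_j)u_j$ comes from $\eta$ or from an increment of a cutoff, and is at most $C/(\ell\sqrt D)$. In lattice units this gives

$$\|(J-j)u_j\|\le CD/\ell\le CL^{20}.$$

Project $v_j^0$ onto the eigenvectors of $J$ with $|\varepsilon_i-j|>L^{21}/2$. The last bound shows that

$$\sum_{i:\,|\varepsilon_i-j|>L^{21}/2}M_{ij}^2\le2\|u_j-v_j^0\|^2+CL^{-2}.$$

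By (8), this sum includes every $i$ with $|i-j|>L^{21}$. Average over $j$ and use (12). Since $L\ge\log D$, all errors vanish uniformly over spectra satisfying (8). Letting $D\to\infty$ and then $\kappa\to0$ proves the theorem. ∎

## IV. Spectral origin of the tail

The sum rule suggests that a Coulomb energy of order $D$ must produce off-diagonal weight. It does not show this directly, because $V''$ is large near the edges. We avoid the edges by applying the rule to a modified chain.

**Theorem 3.** *Fix $\kappa\in(0,1)$. Suppose $[0,D-1]$ contains at least $3\kappa D$ disjoint open intervals of length $20$ that are free of levels. Then, for $D\ge D_0(\kappa)$,*

$$\|J-J^0\|_2\ge\frac{\kappa^2D}{16},\qquad \sigma\ge\frac{\kappa^2\sqrt D}{16}-\max_i|\varepsilon_i-i| .$$

*Proof.* The second bound follows from the first by the triangle inequality. Suppose the first fails. Let $m=\lceil\kappa D\rceil$, let $\Pi$ project onto the sites $m\le n<D-m$, and put

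$$X=\Pi(J-J^0)\Pi,\qquad J'=J^0+X .$$

We show that the two sides of (5) for $J'$ cannot agree.

*The left side is small.* By (2) and the arithmetic–geometric mean inequality, for any real vector $f$,

$$2b_n^0|f_{n-1}f_n|\le\tfrac12\sqrt{D^2-n^2}\Big(\frac{n}{2n-1}f_{n-1}^2+\frac n{2n+1}f_n^2\Big).$$

Summing over $n$ gives

$$\pm\Big(J^0-\frac{D-1}2\Big)\le\frac12\sqrt{D^2-\hat n^2}\le\frac D2-\frac{\hat n^2}{4D},\qquad \hat n=\operatorname{diag}(0,\dots,D-1).$$

Hence, for $k\ge1$, both $S=J^0+k$ and $S=D-1-J^0+k$ satisfy $S\ge k-\frac12+\hat n^2/4D$. Operator monotonicity of the inverse gives

$$\|S^{-1/2}XS^{-1/2}\|_2\le\|\Pi S^{-1}\Pi\|\,\|X\|_2\le\frac{\|X\|_2}{k-\frac12+\kappa^2D/4}\le\frac14 .$$

The case $k=1$ shows that the spectrum of $J'$ lies in $(-1,D)$, so Theorem 1 applies.

By (6) and (3), the first term of (5) is the sum of $\operatorname{Tr}g(1\pm S^{-1/2}XS^{-1/2})$ over $k$ and over the two choices of $S$. It is therefore at most $8\|X\|_2^2/(\kappa^2D)$.

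On the modified bonds $b_n^0\ge\sqrt\kappa D/4$, so $|b_n/b_n^0-1|\le\frac12$. Since $(D-n)/(b_n^0)^2\le16/D$, the second term is at most $8\|X\|_2^2/D$. The left side of (5) is thus at most $\kappa^2D/16$.

*The right side is large.* Cutting the two bonds at the ends of the middle block changes the number of eigenvalues in any interval by at most four. So the middle block of $J$ has at most four eigenvalues in each of the given intervals.

The two outer blocks of $J^0$ have $2m$ eigenvalues in total, and at least $\kappa D-2$ of the intervals avoid them. Each such interval contains at most eight eigenvalues of $J'$. It therefore contains a subinterval of length $2$ free of them.

The extreme eigenvalues of $J'$ are within $\|X\|\le\kappa D/16$ of $0$ and $D-1$. Hence, for large $D$, at least $\kappa D/2$ of these subintervals lie between consecutive eigenvalues. A gap containing $q$ of them contributes at least $g(2q)\ge q\,g(2)$ to (4). The right side of (5) is therefore at least $g(2)\kappa D/2>\kappa^2D/16$, a contradiction. ∎

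## V. Absence of locality for Poisson statistics

Let the levels be independent and uniform on $[-\frac12,D-\frac12]$. They deviate from their lattice sites by order $\sqrt D$. The overlap matrix reaches further than this.

**Theorem 4.** *There are constants $c,C>0$ such that, for large $D$,*

$$\big\langle\Omega\big(c\sqrt{D\log D}\big)\big\rangle\ge c,\qquad \langle\sigma^2\rangle\le D\log D+CD .$$

Since $\Omega(R)\le\sigma^2/R^2$, the scale $\sqrt{D\log D}$ is sharp.

The upper bound follows from (7) and the estimate $\langle\mathcal E\rangle\le\frac12D\log D+CD$ of Appendix B. For the lower bound we use a slowly varying component of $\delta$, constructed in Appendix C.

**Lemma 2.** *For large $D$, the following holds with probability at least $c$. One has $\|\delta\|_2^2\le C\log D$, and there is a real diagonal matrix $X$ with*

$$\|X\|\le1,\qquad\|[X,\tilde J^0]\|_2\le1,\qquad\operatorname{Tr}X\delta\ge c\sqrt{D\log D}.$$

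*Proof of the lower bound.* Work on this event and put $X_t=e^{-it\tilde J^0}Xe^{it\tilde J}$. Then

$$\frac d{dt}\operatorname{Tr}\big(Xe^{it\tilde J}e^{-it\tilde J^0}\big)=i\operatorname{Tr}X_t\delta,$$

and

$$\|X_t-X\|_2\le t\,\|X\delta+[X,\tilde J^0]\|_2\le Ct\sqrt{\log D}.$$

Take $t=\tau\sqrt{D/\log D}$ with $\tau$ a small constant. Integration gives

$$\big|\operatorname{Tr}X(e^{it\tilde J}e^{-it\tilde J^0}-1)\big|\ge D(c\tau-C\tau^2)\ge c_1D,$$

with $c_1>0$. By Cauchy–Schwarz and (3),

$$\sum_{i,j}M_{ij}^2\,\big|e^{2it(\varepsilon_i-j)/D}-1\big|^2=\|e^{it\tilde J}-e^{it\tilde J^0}\|_2^2\ge c_1^2D .\tag{13}$$

Let $R=c_2\sqrt{D\log D}$. The terms with $|\varepsilon_i-j|\le2R$ contribute at most $16\tau^2c_2^2D$, which is below $c_1^2D/2$ for small $c_2$. The remaining entries therefore carry weight at least $c_1^2D/8$.

Finally, $\max_i|\varepsilon_i-i|=O(\sqrt D)$ in probability, by the Kolmogorov–Smirnov theorem. So with probability tending to one, all these entries have $|i-j|>R$. ∎

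## VI. An example: the Gaussian ensembles

Let $E_0<\dots<E_{D-1}$ have density proportional to

$$\prod_{i<j}|E_i-E_j|^\beta\, e^{-\beta D\sum_i E_i^2/4},\qquad\beta\in\{1,2,4\}.$$

Let $N(E)$ be the mean number of levels below $E$, and set $\varepsilon_i=N(E_i)-\frac12$. The unfolded mean density is then exactly one.

**Theorem 5.** *For the GOE, GUE and GSE, $\Omega\big((\log D)^{43}\big)\to0$ in probability. For the GUE, moreover, $cD\le\langle\sigma^2\rangle\le CD$ for large $D$.*

We use the following published facts.

1. The number of levels in any interval $I$ has variance at most $C\log(2+D\min(|I|,1))$ [11, Theorem 7].
2. All levels lie in $[-3,3]$ with probability tending to one. For the GUE, the mean number outside this interval tends to zero [12].
3. The GUE is determinantal. Its level counts are sums of independent Bernoulli variables, and its pair density is at most the product of its one-point densities. Uniformly in the bulk, the probability that an unfolded interval of fixed length is empty tends to a positive sine-kernel determinant [12].
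4. Up to scaling, the even-numbered levels of the union of independent GOE spectra of sizes $D$ and $D+1$ form a GUE spectrum. The even-numbered levels of a GOE spectrum of size $2D+1$ form a GSE spectrum [13].

### Locality

We verify (8). Let $Y$ be the centred number of levels below a fixed energy. For the GUE, facts 1 and 3 give $\langle e^{\pm2Y}\rangle\le D^C$.

By fact 4, a sum of two independent GOE variables $Y$ equals $2Y_{\rm GUE}+O(1)$. Each has exponential moments at least one, so $\langle e^{\pm Y}\rangle\le D^C$ for the GOE. The second part of fact 4 transfers this bound to the GSE.

Apply Markov's inequality at the $D$ energies that unfold to integers. In all three ensembles it gives $\max_i|\varepsilon_i-i|\le C\log D$ with probability tending to one.

For the gaps, integrate the vector field $\sum_{j>k}\partial/\partial E_j$ by parts against the joint density:

$$\Big\langle\sum_{i\le k<j}\frac1{E_j-E_i}\Big\rangle=\frac D2\Big\langle\sum_{j>k}E_j\Big\rangle\le CD^2 .$$

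Hence all raw gaps exceed $D^{-4}$ with probability $1-O(1/D)$.

Let $E(x)$ be the inverse of the unfolding map, clipped to $[-3,3]$ and extended by constants. It is continuous and nondecreasing, with total increase $6$. By the rising-sun lemma, the set of $x$ for which $E(x')-E(x)>D(x'-x)$ for some $x'>x$ has measure at most $6/D$. With probability $1-O(1/D)$, no unfolded level falls in this set. Together with fact 2, this shows that all unfolded gaps exceed $D^{-5}$ with probability tending to one.

Theorem 2 now applies with $L=O(\log^2D)$, which proves the first claim.

### Mean-square width

For the GUE, Appendix B gives $\langle\mathcal E\rangle\le CD$. The upper bound follows from (7).

For the lower bound, tile the middle half of $[0,D-1]$ by intervals of length $20$. By fact 3, the mean number of empty ones is at least $cD$. This number never exceeds $D$, so it is at least $cD/2$ with probability at least $c/2$. Theorem 3 and the bound $\max|\varepsilon_i-i|\le C\log D$ then give $\sigma^2\ge c'D$ with probability bounded below. ∎

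In particular, for no $\eta>0$ can the GUE satisfy, for all $k\ge1$,

$$\frac1D\sum_{|i-j|=k}\langle M_{ij}^2\rangle\le D^{o(1)}k^{-2-\eta}.$$

In this averaged sense, the entries of $M$ obey no power-law bound faster than $1/|i-j|$. This is consistent with the slow decay observed in [2].

## VII. Closing remarks

The bandwidth has a dynamical meaning. By (3),

$$\frac1D\|e^{-itJ}-e^{-itJ^0}\|_2^2\le t^2\big(R+\max_i|\varepsilon_i-i|\big)^2+4\Omega(R).$$

For the three Gaussian ensembles, the Krylov propagator therefore agrees with that of the lattice, on average over the starting site, up to times $(\log D)^{-44}$. This is within a logarithmic factor of the Heisenberg time $2\pi$. For Poisson levels, (13) shows that with probability bounded below the two propagators separate already at a time of order $(D\log D)^{-1/2}$.

Locality does not mean that $M$ is close to the identity, so our results do not make the kernel-universality hypothesis of [2] exact. They show that the locality invoked in its support holds for the Gaussian ensembles and fails at large $D$ for Poisson levels.

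Several questions remain open. We have not found the true width of the Gaussian core, and our exponents are too large for comparison with numerics at $D=1000$. For Poisson levels we show that a positive fraction of the weight leaves the core, but not that all of it does. Finally, Theorem 2 applies to an interacting model such as SYK only once (8) has been established for its unfolded spectrum.

## Appendix A: Propagation across a good block

We prove Lemma 1 in three steps. For an interval $I$ of sites, $\tilde J_I$ denotes the corresponding principal submatrix.

### 1. Rigidity of subchain determinants

We claim that, for intervals $I\subset[1,D-2]$, $|z|\le2$ and $\operatorname{Im}z\ge4\Lambda/D$,

$$\Big|\log\Big|\frac{\det(z-\tilde J_I)}{\det(z-\tilde J^0_I)}\Big|\Big|\le CL .\tag{A1}$$

First work in lattice units, where $\operatorname{Im}z\ge2\Lambda$. For $m<D$ consider the monic orthogonal polynomials $\pi_m(z)=\det(z-J_{[0,m)})$. Their zeros lie between the extreme nodes, and consecutive zeros are separated by a node. This is the standard separation property of discrete orthogonal polynomials.

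Let $\varphi$ be the piecewise linear map with $\varphi(i)=\varepsilon_i$. Its slopes lie in $[D^{-A},D]$, and $|\varphi(x)-x|\le\Lambda$. Take any $Q(x)=\prod_y(x-y)$ with zeros in $[0,D-1]$, at most one in each $[i,i+1]$. Put $Q^\varphi(x)=\prod_y(x-\varphi(y))$. Then

$$|Q^\varphi(\varepsilon_i)|=e^{O(L)}|Q(i)|,\qquad|Q^\varphi(z)|=e^{O(L)}|Q(z)| .\tag{A2}$$

For the first relation, the $O(\Lambda)$ zeros within $4\Lambda$ of $i$ each change the logarithm by $O(\log D)$. Each other zero changes it by $O(\Lambda/|i-y|)$. For the second relation, each zero changes the logarithm by $O(\Lambda/|z-y|)$.

Relation (A2) applies both to $Q=\pi_m^0$ and to the polynomial with $Q^\varphi=\pi_m$. Monic orthogonal polynomials minimize the norm, so the norms of $\pi_m$ and $\pi_m^0$ in their respective measures agree up to a factor $e^{O(L)}$.

The three-term recurrence reads $(z-J_{[0,m)})(p_n(z))_{n<m}=b_mp_m(z)e_{m-1}$. It implies $\sum_{n\le m}|p_n(z)|^2\le D^2|p_m(z)|^2$. Hence every polynomial $P$ of degree at most $m$ satisfies

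$$|P(z)|\le D\,\frac{\|P\|}{\|\pi_m\|}\,|\pi_m(z)| .$$

Taking $P=(\pi_m^0)^\varphi$ gives $|\pi_m^0(z)|\le e^{CL}|\pi_m(z)|$. Exchanging the two spectra gives the reverse bound.

Return to rescaled units and let $I=[m,m')$. By Cramer's rule,

$$\frac{\det(z-\tilde J_{[0,m')})}{\det(z-\tilde J_{[0,m)})\det(z-\tilde J_I)}=\frac{(z-\tilde J_I)^{-1}_{mm}}{(z-\tilde J_{[0,m')})^{-1}_{mm}} .$$

Both resolvent entries have modulus between $\operatorname{Im}z/9$ and $1/\operatorname{Im}z$. The logarithm of their ratio is thus $O(\log D)$, and the same holds for $\tilde J^0$. This proves (A1).

### 2. Absence of slow drift

We claim that on a good block

$$\mathcal M:=\max_{n\in B}\Big|\sum_{k=n_0}^n\delta_k\Big|\le C/L .\tag{A3}$$

The idea is to evaluate (A1) near the local band edges, where the determinant is most sensitive to a drift.

Put $y=L^{-4}$ and $z=\pm r_B+iy$. Let $I$ be an initial segment of $B$, and let $G=(z-\tilde J_I^0)^{-1}$. By (10), the restriction $\delta_I$ satisfies $\|G\delta_I\|_2\le2L^{-5}$. Expanding the determinant in (A1) therefore gives

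$$|\operatorname{Re}\operatorname{Tr}G\delta_I|\le CL .$$

We approximate $Ge_n$ by the Green function of a uniform chain with hopping $r_n/2$:

$$q_n(k)=\gamma_n\zeta_n^{|k-n|},\qquad\gamma_n=(z^2-r_n^2)^{-1/2},\qquad\gamma_n\zeta_n=\frac{z\gamma_n-1}{r_n}.$$

The branch is chosen so that $|\zeta_n|<1$. Then $|\gamma_n|\le1/y$ and $|\zeta_n|\le e^{-cy}$.

The hopping of $\tilde J^0$ changes by $O(1/D)$ per site on $B$. Restricting $q_n$ to $I$, we thus have

$$\|(z-\tilde J_I^0)q_n-e_n\|\le Cy^{-1}\big(D^{-1}y^{-3/2}+e^{-cy\operatorname{dist}(n,\partial I)}\big).$$

Since $\|G\|\le1/y$ and $Dy^2\ge1$, it follows that $\sum_{n\in I}\|Ge_n-q_n\|^2\le Cy^{-5}$. By Cauchy–Schwarz and (10), replacing $G$ by these vectors costs at most $Cy^{-5/2}L^{-9}=CL$. The single bond leaving $I$ costs at most $L^{-5}$. Hence

$$\Big|\operatorname{Re}\sum_{n\in I}\big[\gamma_n\tilde a_n+2\gamma_n\zeta_n(\tilde b_{n+1}-\tilde b^0_{n+1})\big]\Big|\le CL .$$

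The coefficients $\gamma_n$ and $\gamma_n\zeta_n$ have total variation at most $C(\ell/D)y^{-3}\le C$ on $B$. By Abel summation we may freeze them at $n_0$, at a cost $O(\mathcal M)$. At that site,

$$|\operatorname{Re}\gamma_{n_0}|\ge cy^{-1/2},\qquad\gamma_{n_0}\zeta_{n_0}=\pm\gamma_{n_0}+O(1).$$

We conclude that

$$\Big|\sum_{n\in I}\big[\tilde a_n\pm2(\tilde b_{n+1}-\tilde b^0_{n+1})\big]\Big|\le C\sqrt y\,(L+\mathcal M).$$

Using both signs and maximizing over $I$ gives $\mathcal M\le CL^{-2}(L+\mathcal M)$. This proves (A3).

### 3. Weak backscattering

This step adapts a standard strategy for square-summable perturbations, in the spirit of Christ and Kiselev [14]. The diagonal terms are absorbed into phases, and the remaining terms are handled by a dyadic argument.

Write $x=r_n\cos\theta_n^0$. Let $U_n$ have columns $(1,\tfrac12r_ne^{\mp i\theta_n^0})^{\mathsf T}$, so that

$$U_n^{-1}T_n^0U_n=e^{i\theta_n^0\sigma_3},\qquad\sigma_3=\operatorname{diag}(1,-1).$$

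For $|x|\le(1-\kappa/2)r_B$ and $0\le n-n_0\le cD$, the matrices $U_n^{\pm1}$ are bounded and $U_{n+1}^{-1}U_n=1+O(1/D)$. This proves part (a). For $n\in B$ it also gives

$$\mathcal T_n^0=U_ne^{i\Theta_n^0\sigma_3}U_{n_0}^{-1}+O(\ell/D),\qquad\Theta_n^0=\sum_{k=n_0}^{n-1}\theta_k^0 .\tag{A4}$$

On a good block, define $\theta_n$ by $2\cos\theta_n=(x-\tilde a_n)/\tilde b_{n+1}$, and let $\Theta_n$ be the corresponding sums. The eigenvalues of $T_n$ are $e^{\pm i\theta_n}$. First-order perturbation theory gives

$$U_{n+1}^{-1}T_nU_n=e^{i\theta_n\sigma_3}(1+Y_n+Z_n),\qquad\|Z_n\|\le C(|\delta_n|^2+1/D).$$

Here $Y_n$ is off-diagonal and linear in $\delta_n$, with coefficients bounded in $C^1$ as functions of $x$. Let a hat denote conjugation, $\hat Y_k=e^{-i\Theta_k\sigma_3}Y_ke^{i\Theta_k\sigma_3}$. Then, with later factors on the left,

$$\mathcal T_n=U_ne^{i\Theta_n\sigma_3}\prod_{k=n_0}^{n-1}(1+\hat Y_k+\hat Z_k)\;U_{n_0}^{-1}.\tag{A5}$$

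The entries of $\hat Y_k$ carry the phases $e^{\mp2i\Theta_k}$. Also $\partial_x\theta_k\le-c$ and $|\partial_x^2\theta_k|\le C$. One integration by parts over $|x|\le(1-\kappa)r_B$ therefore gives

$$\Big|\int\operatorname{Tr}\hat Y_k\hat Y_{k'}^*\,dx\Big|\le\frac{C|\delta_k||\delta_{k'}|}{1+|k-k'|}.$$

For each dyadic subinterval $I$ of $B$, put $S_I=\sum_{k\in I}\hat Y_k$. The last bound implies $\int\|S_I\|^2dx\le C\log D\sum_{k\in I}|\delta_k|^2$. Define

$$\Sigma(x)=\sum_I\|S_I\|^2+\sum_{k\in B}\|Z_k\| .$$

By (10), $\int\Sigma\,dx\le CL^{-18}\log^2D\le CL^{-16}$. So $\Sigma\le L^{-8}$ outside a set of measure $CL^{-8}$. Fix $x$ outside this set.

Write the product of the factors in (A5) over a dyadic interval $I$ as $1+S_I+R_I$. Let $\rho_h$ be the sum of $\|R_I\|$ over the intervals of length $2^h$. Multiplying neighbouring intervals gives

$$\rho_{h+1}\le\rho_h+\rho_h^2+\sum_{|I|=2^h}\|S_I\|^2,\qquad\rho_0=\sum_k\|Z_k\| .$$

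Since $4\Sigma\log_2\ell\le1$, induction yields $\rho_h\le2\Sigma$. Every dyadic product is therefore $1+O(L^{-4})$. An initial segment of $B$ is a union of $O(\log D)$ dyadic intervals, so the product in (A5) is $1+O(L^{-3})$.

Finally, expand $\theta_k-\theta_k^0$ to first order in $\delta_k$. The coefficients have bounded variation in $k$. Abel summation and (A3) give

$$\Theta_n-\Theta_n^0=O(\mathcal M+L^{-18})=O(1/L).$$

Changing $x$ by $1/D$ changes (A4) by $O(\ell/D)$. Comparing (A4) with (A5) proves part (b). ∎

## Appendix B: The mean Coulomb energy

Suppose the levels have mean density one on $[-\frac12,D-\frac12]$ and pair density at most one. This covers independent levels and the unfolded GUE. Let $\nu(x,s)$ count the levels in $(x,x+s)$, and let $\nu^0$ be the same count for the lattice. We show that

$$\langle\mathcal E\rangle\le\frac12\int_1^\infty\frac{ds}{s^2}\int\operatorname{Var}\nu(x,s)\,dx+CD .\tag{B1}$$

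Use the first line of (4). The potential term has mean

$$\sum_j\int_{-1/2}^{1/2}[V(j+u)-V(j)]\,du=O(\log D).$$

For the pair term, use

$$\log\frac{r'}{r}=\int_0^\infty\frac{(s-r)_+-(s-r')_+}{s^2}\,ds .$$

The range $s<1$ contributes at most $\sum_{i<j}\log_+[1/(\varepsilon_j-\varepsilon_i)]$. Its mean is at most $D$, by the bound on the pair density.

For $s\ge1$ we have $\int\nu^2dx=\sum_{i,j}(s-|\varepsilon_i-\varepsilon_j|)_+$. So this range contributes

$$\frac12\int_1^\infty\frac{ds}{s^2}\int\big[\nu^2-(\nu^0)^2\big]\,dx .$$

The mean $\langle\nu\rangle$ is an average of translates of $\nu^0$. Jensen's inequality gives $\int\langle\nu\rangle^2dx\le\int(\nu^0)^2dx$, and (B1) follows.

The variance vanishes unless an endpoint of the window lies in $[-\frac12,D-\frac12]$. This restricts $x$ to a set of measure at most $2D$.

For independent levels, $\operatorname{Var}\nu\le\langle\nu\rangle\le D$. The inner integral in (B1) is then at most $\min(sD,2D^2)$, so

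$$\langle\mathcal E\rangle\le\tfrac12D\log D+CD .$$

For the GUE, let $E(x)$ be the clipped inverse unfolding map of Section VI. Facts 1–3 of that section give

$$\operatorname{Var}\nu(x,s)\le C\log\big(2+D[E(x+s)-E(x)]\big).$$

Since $\int[E(x+s)-E(x)]\,dx=6s$, Jensen's inequality bounds the inner integral by $CD\log(2+3s)$. Hence $\langle\mathcal E\rangle\le CD$.

## Appendix C: Slow modes of Poisson spectra

We prove Lemma 2. The rescaled levels are independent and uniform on $[-1,1]$. By (7) and Appendix B, $\langle\|\delta\|_2^2\rangle\le C\log D$.

Let $P_k$ be the Legendre polynomials. We use the classical facts [15]

$$|P_k|\le1,\qquad|P_k'|\le k^2,\qquad P_k(s)^2\le\frac{C}{k\sqrt{1-s^2}},$$

together with a case of the addition theorem,

$$\frac1\pi\int_0^\pi P_{2k}\big(\sqrt{1-s^2}\cos\theta\big)\,d\theta=P_{2k}(0)P_{2k}(s).\tag{C1}$$

For $1\le k\le K=\lfloor D^{1/20}\rfloor$, put

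$$f_k=\frac{P_{2k+1}-P_{2k-1}}{4k+1},\qquad\xi_k=\operatorname{Tr}f_k(\tilde J).$$

Then $f_k$ is odd and $f_k'=P_{2k}$. Each $\xi_k$ is a sum of independent centred variables, with

$$\langle\xi_k^2\rangle\asymp D/k^3,\qquad\langle\xi_k^4\rangle\le C\langle\xi_k^2\rangle^2 .$$

Moreover, $\xi_k$ and $\xi_{k'}$ are uncorrelated when $|k-k'|>1$.

Since $\operatorname{Tr}f_k(\tilde J^0)=0$, Taylor's theorem and (3) give

$$\xi_k=\operatorname{Tr}P_{2k}(\tilde J^0)\delta+O(k^2\|\delta\|_2^2).$$

The matrix $\tilde J^0$ has zero diagonal, so the first off-diagonal of the even polynomial $P_{2k}(\tilde J^0)$ vanishes. Its diagonal entry at $n$ depends only on the sites within distance $k$ of $n$.

For $\sqrt D\le n\le D-\sqrt D$, the hopping on these sites equals $\frac12\sqrt{1-n^2/D^2}+O(kD^{-3/4})$. For Hermitian contractions, the argument of (3) gives $\|P(H)-P(H')\|_2\le\sup_{[-1,1]}|P'|\,\|H-H'\|_2$. Comparing with a uniform chain and using (C1),

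$$P_{2k}(\tilde J^0)_{nn}=P_{2k}(0)P_{2k}(n/D)+O(k^{7/2}D^{-3/4}).$$

On the other $O(\sqrt D)$ sites the error is at most $2$. Therefore

$$\xi_k=P_{2k}(0)\sum_nP_{2k}(n/D)\,\tilde a_n+O\big(D^{1/4}\|\delta\|_2+k^2\|\delta\|_2^2\big).\tag{C2}$$

Now define

$$c_k=\frac{k^2\xi_k}{\sqrt D},\qquad h(s)=\sum_kc_kP_{2k}(0)P_{2k}(s),\qquad Z=\sum_kc_k\xi_k .$$

We have $\langle Z\rangle\asymp\sqrt D\log D$ and $\langle Z^2\rangle\le C\langle Z\rangle^2$. By the Paley–Zygmund inequality, $Z\ge c\sqrt D\log D$ with probability at least some constant $p>0$.

Next,

$$\langle h(s)^2\rangle\le C\sum_kP_{2k}(s)^2\le\frac{C\log D}{\sqrt{1-s^2}} .$$

The variable $h(s)$ is a sum of $D$ independent centred terms, each bounded by $K^3/\sqrt D$. So $\langle h^4\rangle\le3\langle h^2\rangle^2+1$, and hence $\langle|h(s)|^3\rangle\le C(\log D)^{3/2}(1-s^2)^{-3/4}$.

By Markov's inequality with large constants, the following bounds hold together with the lower bound on $Z$, with probability at least $p/2$:

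$$\|\delta\|_2^2\le C\log D,\qquad\sum_k|c_k|\le CK^{3/2},\qquad\sum_{n<D}|h(n/D)|^3\le CD(\log D)^{3/2}.$$

On this event, multiply (C2) by $c_k$ and sum over $k$. The total error is $o(\sqrt D)$, so

$$\sum_nh(n/D)\,\tilde a_n\ge c\sqrt D\log D .$$

Let $\bar h$ be $h$ clipped at $\pm b\sqrt{\log D}$. The third-moment bound gives $\sum_n(h-\bar h)^2(n/D)\le CD\log D/b$. By Cauchy–Schwarz, for a large constant $b$, clipping removes at most half of the lower bound just obtained. Set

$$X_{nn}=\frac{\bar h(n/D)}{b\sqrt{\log D}} .$$

Then $\|X\|\le1$ and $\operatorname{Tr}X\delta\ge c\sqrt{D\log D}$. The function $\bar h$ has Lipschitz constant at most $CK^{7/2}$, so $\|[X,\tilde J^0]\|_2\le CK^{7/2}/\sqrt D\le1$. This proves Lemma 2. ∎
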